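# Optimal Admission Control with Uncertain Transition Rates: Size-Free Sensitivity Bounds and the Price of Independence

Claude

*Autonomous unpublished manuscript*

**Abstract**

An admission policy is usually optimized for estimated rates and then run on the true ones. We ask how much this can cost. We consider finite Markovian loss networks, with or without routing, whose reward rate is nondecreasing with diminishing returns, as throughput is. Let each arrival and departure rate deviate from its estimate by a fraction of at most $\delta<1$, possibly depending on time, state, and history, and put $\kappa=(1+\delta)/(1-\delta)$. We prove that every stationary policy that is optimal for the estimates keeps at least $1/\kappa$ of its average per-unit-time reward, whatever the size of the network. The bound is sharp. It fails for nearly optimal policies, which can lose almost everything, but a modified policy improvement step converts any stationary policy into one that is guaranteed $1/\kappa$ of the original policy's nominal reward. We also show that treating dependent rates as independent lowers the max-min value by a factor of at most $\kappa$, and that this factor can be approached. Without routing, and when the departure rates share one uncertain factor, nothing is lost exactly when a coordinate-convex policy is optimal at the pessimistic rates.

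**Keywords:** Markov decision processes; sensitivity; max-min control; call admission control; loss networks.

## 1 Introduction

Call admission control is a standard application of Markov decision processes (MDPs), but the arrival and departure rates that define the MDP are never known exactly. Kalyanasundaram, Chong, and Shroff [1] developed sensitivity analysis and max-min control for this situation. They separated *independent* rates, which can be set separately in each state, from *dependent* rates, which share a few parameters. Their numerical study of a two-class link shows two gaps. The "median" policy, optimized for the nominal rates, has a lower worst-case reward than the max-min policy. Also, the independent model gives a wider range of rewards than the dependent one. In this paper, we ask how large the first gap can be, and how much the second can lower the max-min value.

General perturbation theory allows both gaps to be enormous. Relative errors of size $\delta$ in a chain with state space $S$ can change a stationary probability by a factor approaching $\kappa^{|S|-1}$; see O'Cinneide [2]. Finer bounds depend on hitting probabilities [3]. In a loss network, $|S|$ can be exponential in the number of classes, and the chain can be metastable [4]. Section 3 shows that the danger is real even on one link. Our main finding is that for an *optimal* policy the exponent $|S|-1$ drops to $1$.

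The closest earlier work is as follows. Van Dijk and Puterman [5] bound perturbation errors through differences of relative values, and our argument is of this type. For linear rewards and known rates, it is familiar that a call in progress has a nonnegative opportunity cost [6, 7]. Proposition 4 extends this fact to max-min control and to diminishing returns. The structure of robust queueing policies is studied in [8], and dependent uncertainty in general average-reward MDPs in [9]. The robustness of trunk reservation has been examined in large-system limits [10] and under non-exponential holding times [11]. Weber, Bušić, and Zhu [12] obtain learning guarantees whose leading term is free of the buffer size, for one queue with a common, known service rate. We know of no earlier bound for the optimal policy of a general loss network that depends on the percentage uncertainty alone.

Our contributions concern networks whose reward rate is nondecreasing with diminishing returns. We prove the factor-$\kappa$ guarantee for nominally optimal stationary policies, and a corresponding guarantee for max-min policies whose uncertainty set was chosen too small (Theorems 1 and 2). It follows that a number of samples per rate that is logarithmic in the number of rates suffices for near-optimal control (Corollary 1). We give an algorithm that repairs an arbitrary stationary policy (Theorem 3). Finally, we show that the largest possible ratio of the dependent to the independent max-min value is $\kappa$, in the sense of a supremum over networks (Theorem 4).

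Section 2 sets up the model, and Section 3 exhibits a nearly optimal but fragile policy. Section 4 contains the sensitivity bounds and the algorithm. Section 5 compares the two max-min problems. Section 6 shows that the sensitivity bounds are sharp.

## 2 Overview and Problem Formulation

Write $e_j$ for the $j$-th unit vector, $\Delta_j\nu(n)=\nu(n+e_j)-\nu(n)$, $x_+=\max(x,0)$, and $x_-=\max(-x,0)$. Vectors are ordered componentwise. A *loss network* has the following ingredients.

- The state $n\in S\subset\mathbb Z_+^M$ counts the calls in progress in each of $M$ classes. The set $S$ is finite and *coordinate convex*: if $m\in S$ and $0\le n\le m$, then $n\in S$.
- There are $L$ arrival streams. A stream-$k$ call arrives at rate $\lambda_k$. It is either blocked or admitted in a class $j$ from a given set $J_k$, subject to $n+e_j\in S$. We say that there is *no routing* if $L=M$ and $J_k=\{k\}$.
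- Each class-$i$ call departs at rate $\mu_i$.
- Reward accrues at rate $r(n)$, where $r(0)=0$ and

$$0\le\Delta_jr(m)\le\Delta_jr(n)\qquad\text{whenever } n\le m,\ m+e_j\in S. \tag{1}$$

Condition (1) is assumed unless stated otherwise. It holds for $r(n)=\sum_i r_in_i$ with $r_i\ge0$, and for nondecreasing concave functions of such sums that vanish at $0$. The example in [1] is a *single link*: there is no routing, $S=\{n:\sum_i d_in_i\le C\}$ with bandwidths $0<d_i\le C$, and the reward is the throughput $\sum_i d_in_i$.

The state process $X_t$ starts empty. A policy may use the past and may randomize. An *environment* specifies bounded predictable processes $\lambda_k(t)$ and $\mu_i(t)$. Stream-$k$ arrivals then have intensity $\lambda_k(t)$, class-$i$ departures have intensity $X_{t-,i}\,\mu_i(t)$, and no two events coincide. This covers fixed, state-dependent, time-varying, and adversarial rates, as well as non-exponential holding times with bounded hazard rates.

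The *drift* of a function $\nu$ on $S$ is the sum, over possible events, of intensity times expected increment of $\nu$. By Dynkin's formula,

$$E\nu(X_T)-\nu(0)=E\int_0^T(\text{drift of }\nu)\,dt. \tag{2}$$

The average per-unit-time reward is $R=\liminf_{T\to\infty}T^{-1}E\int_0^Tr(X_t)\,dt$. By (2), if $r+\text{drift}\ge g$ at all times, then $R\ge g$, and likewise for the reverse inequality.

A *box* $B$ is a family of intervals $[\underline\lambda_k,\overline\lambda_k]$ and $[\underline\mu_i,\overline\mu_i]$ with positive endpoints. An environment is *in* $B$ if its rates stay in these intervals. Given nominal rates $\lambda^0_k,\mu^0_i$ and $0\le\delta<1$, the box $B_\delta$ allows each rate to lie between $1-\delta$ and $1+\delta$ times its nominal value. We write $\kappa=\kappa(\delta)=(1+\delta)/(1-\delta)$, and $V$ for the optimal reward at the nominal rates.

**Max-min value with independent transition rates:** $V_{\rm ind}(B)$ is the best worst-case reward of a stationary policy when the rates are chosen from $B$ separately in each state. A stationary policy attaining it is *max-min optimal*. For a one-point box, this is ordinary optimality.

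**Max-min value with dependent transition rates:** $V_{\rm dep}$ is the supremum, over stationary policies, of the worst-case reward over constant parameters $(\lambda,\mu)\in B_\delta$. We also allow the variant with a *common holding factor*, in which $\mu=\theta\mu^0$ for one unknown $\theta\in[1-\delta,1+\delta]$. The numerical examples in [1] have a common departure rate. In both variants, $V_{\rm ind}(B_\delta)\le V_{\rm dep}\le V$.

## 3 Illustrative Example: A Fragile Admission Policy

Take an integer $K\ge5$ and a link of capacity $C=K^2$, with throughput as the reward. Let $d_1=1$, $d_2=C$, $\mu_1=\mu_2=1$, $\lambda_1=K$, and $\lambda_2=Ke^K$. Consider the policy that admits every call that fits. Its stationary weights are $\lambda_1^n/n!$ for the state $(n,0)$ and $\lambda_2$ for the state $(0,1)$. Its throughput is therefore at least

$$C\,\frac{\lambda_2}{e^K+\lambda_2}=C\,\frac{K}{K+1}.$$

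Since no policy exceeds $C$, this policy is nearly optimal.

Now multiply $\lambda_1$ by $1+\delta$, where $\delta=3(\ln K)/K$. The new rate $\lambda_1'=K+3\ln K$ is at most $C/2$. Markov's inequality gives $\sum_{n\le C}(\lambda_1')^n/n!\ge e^{\lambda_1'}/2=K^3e^K/2$. The throughput is now at most

$$\lambda_1'+\frac{2C\lambda_2}{K^3e^K}=K+3\ln K+2.$$

For $K=1000$, an error of about $2\%$ in one parameter takes the utilization from above $99.9\%$ to below $0.11\%$. Thus no size-free bound holds for all nearly optimal policies. In contrast, Theorem 2 will show that an exactly optimal policy keeps the utilization of this link above $95\%$.

## 4 Sensitivity Analysis of Optimal Policies

### 4.1 Optimality Equation Approach

Fix a box $B$. For a function $\nu$ on $S$, define

$$A_k\nu(n)=\max\big(\{0\}\cup\{\Delta_j\nu(n):j\in J_k,\ n+e_j\in S\}\big),$$

$$U(n)=\sum_k\underline\lambda_kA_k\nu(n)+\sum_in_i\underline\mu_i\big(\Delta_i\nu(n-e_i)\big)_-,$$

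$$D(n)=\sum_in_i\overline\mu_i\big(\Delta_i\nu(n-e_i)\big)_+,\qquad H\nu=r+U-D.$$

Terms with $n_i=0$ are omitted. Here $U$ and $D$ are the upward and downward parts of the drift of $\nu$ under the best decisions and the worst rates in $B$. A policy is *greedy for $\nu$* in state $n$ if, for each stream $k$, its decision attains $A_k\nu(n)$ with probability one. Blocking counts as an increment of $0$.

The first proposition is standard, and we include its short proof.

**Proposition 1** *There are a constant $g$ and a function $\nu$ with $H\nu\equiv g$. For any such pair, $g=V_{\rm ind}(B)$, and no policy guarantees more than $g$, even if it uses the past. Every max-min optimal stationary policy is greedy for $\nu$ in all states that it can reach from $0$.*

**Proof:** For $\beta>0$, the equation $\beta\nu_\beta=H\nu_\beta$ has a solution, by uniformization and contraction. Fix decisions and extreme rates attaining $H\nu_\beta$. Then $\nu_\beta$ is the discounted reward of one of finitely many chains, in each of which $0$ is reachable from every state. Hence $\beta\nu_\beta(0)\le\max r$, and $|\nu_\beta(n)-\nu_\beta(0)|$ is at most $\max r$ times the mean hitting time of $0$. A limit point as $\beta\to0$ gives $(g,\nu)$.

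A greedy policy has $r+\text{drift}\ge g$ in every environment in $B$. Conversely, use the arrival rates $\underline\lambda_k$. Use the departure rate $\overline\mu_i$ in state $n$ if $\Delta_i\nu(n-e_i)\ge0$, and $\underline\mu_i$ otherwise. Then every policy has $r+\text{drift}\le g$, with equality exactly when it is greedy. Under a stationary policy, each state reachable from $0$ has positive stationary probability. A non-greedy decision in such a state therefore gives a reward below $g$. □

We next separate the reward that the calls in progress will earn from their effect on future admissions. Let $Y^n_t$ start at $n$, admit nothing, and lose each class-$i$ call independently at rate $\overline\mu_i$. Put

$$w(n)=E\int_0^\infty r(Y^n_t)\,dt,\qquad p_j(n)=\Delta_jw(n)=\int_0^\infty e^{-\overline\mu_jt}\,E\,\Delta_jr(Y^n_t)\,dt.$$

For $n\le m$ we can couple the processes so that $Y^n_t\le Y^m_t$. Thus (1) gives

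$$0\le p_j(m)\le p_j(n)\qquad\text{whenever } n\le m,\ m+e_j\in S. \tag{3}$$

Conditioning on the first departure gives

$$\sum_in_i\overline\mu_i\,p_i(n-e_i)=r(n). \tag{4}$$

The *opportunity costs* of a function $\nu$ are the numbers $c_j(n)=p_j(n)-\Delta_j\nu(n)$, defined for $n+e_j\in S$. We call $\nu$ *regular* if they are all nonnegative, that is, if $\nu-w$ is nonincreasing. For regular $\nu$, Eqs. (3) and (4) give the inequality on which our bounds rest:

$$D(n)\le r(n)\qquad\text{for every } n\in S. \tag{5}$$

In words, departures cannot lower $\nu$ faster than reward is being collected.

For $0<a\le b$, call an environment *$(a,b)$-close to $B$* if, at all times,

$$\lambda_k(t)\ge a\underline\lambda_k,\qquad a\underline\mu_i\le\mu_i(t)\le b\overline\mu_i.$$

Note that $b$ does not restrict the arrival rates.

**Proposition 2** *Let $\nu$ be regular with $H\nu\ge g$, and let $h$ be a stationary policy that is greedy for $\nu$ in all states it can reach. In every environment that is $(a,b)$-close to $B$, and for every $T$,*

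$$b\,E\int_0^Tr(X_t)\,dt+E\,w(X_T)\ge agT. \tag{6}$$

*In particular, $R\ge(a/b)g$.*

**Proof:** The events that raise $\nu$ contribute at least $aU$ to its drift. Only departures can lower $\nu$, and they remove at most $bD$. Using $U\ge g-r+D$ and then (5), we get

$$\text{drift}\ge aU-bD\ge ag-ar-(b-a)D\ge ag-br.$$

Regularity and $w(0)=0$ give $\nu(X_T)-\nu(0)\le w(X_T)$. Now apply (2). □

It remains to find regular functions. Adding (4) to the departure terms, we can write

$$H\nu(n)=\sum_k\underline\lambda_kA_k\nu(n)+\sum_in_i\,\psi_i\big(c_i(n-e_i),\,p_i(n-e_i)\big), \tag{7}$$

where

$$\psi_i(c,p)=\min\{\overline\mu_ic,\ \underline\mu_ic+(\overline\mu_i-\underline\mu_i)p\}.$$

The function $\psi_i$ is nondecreasing in both arguments, and $\psi_i(c,p)\le\overline\mu_ic$.

**Proposition 3** *Let $\nu$ and $\nu'$ have opportunity costs $c$ and $c'$, and let $n\le m$ be states. Suppose that*

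*(i) $c'_j(n)\le c_j(m)$ whenever $m+e_j\in S$;*

*(ii) $c'_i(n-e_i)\ge c_i(m-e_i)$ whenever $n_i\ge1$.*

*Then*

$$H\nu'(n)\ge H\nu(m)-\sum_{i:\,m_i>n_i}(m_i-n_i)\,\overline\mu_i\,c_i(m-e_i).$$

**Proof:** If $m+e_j\in S$, then $n+e_j\in S$, and (i) and (3) give $\Delta_j\nu'(n)\ge\Delta_j\nu(m)$. Hence $A_k\nu'(n)\ge A_k\nu(m)$ for each $k$.

Next compare the departure terms in (7). By (ii), (3), and the monotonicity of $\psi_i$, each of the $n_i$ terms for class $i$ in $H\nu'(n)$ is at least the corresponding term in $H\nu(m)$. Each of the other $m_i-n_i$ terms in $H\nu(m)$ is at most $\overline\mu_ic_i(m-e_i)$. □

**Proposition 4** *If $H\nu$ is constant, then $\nu$ is regular.*

**Proof:** Let $c_\ell(n)$ be the smallest opportunity cost, over all classes and states, and suppose that it is negative. Put $m=n+e_\ell$. Since differences commute, minimality gives

$$c_j(m)-c_j(n)=c_\ell(n+e_j)-c_\ell(n)\ge0\qquad\text{if } m+e_j\in S,$$

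$$c_i(n-e_i)-c_i(m-e_i)=c_\ell(n-e_i)-c_\ell(n)\ge0\qquad\text{if } n_i\ge1.$$

Proposition 3 with $\nu'=\nu$ yields $H\nu(n)\ge H\nu(m)-\overline\mu_\ell c_\ell(n)>H\nu(m)$, which is a contradiction. □

**Theorem 1** *In a loss network satisfying (1), let $h$ be any stationary policy that is max-min optimal for a box $B$. In every environment that is $(a,b)$-close to $B$, the policy $h$ earns at least $(a/b)V_{\rm ind}(B)$.*

**Proof:** Combine Propositions 1, 4, and 2. □

The finite-horizon bound (6) holds for $h$ as well, and it involves no mixing time. We now specialize to percentage uncertainty.

**Theorem 2** *In a loss network satisfying (1), let $h$ be any stationary policy that is optimal at the nominal rates, and let $0\le\delta<1$.*

1. *In every environment in $B_\delta$, the policy $h$ earns at least $V/\kappa$, and no policy earns more than $\kappa V$.*
2. *The worst-case reward of $h$ is at least $1/\kappa$ times the max-min value, for both independent and dependent rates. In each environment in $B_\delta$, the reward of $h$ is at least $1/\kappa^2$ times that of any other policy.*
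3. *The function $\delta\mapsto\kappa(\delta)V_{\rm ind}(B_\delta)$ is nondecreasing.*

**Proof:** The lower bound in part 1 is Theorem 1 for the one-point box $B_0$, with $a=1-\delta$ and $b=1+\delta$. For the upper bound, let $H\nu\equiv V$ for $B_0$. This $\nu$ is regular. Under any policy, (5) gives

$$\text{drift}\le(1+\delta)U-(1-\delta)D=(1+\delta)(V-r)+2\delta D\le(1+\delta)V-(1-\delta)r.$$

Hence $R\le\kappa V$ by (2).

Part 2 follows from part 1 and $V_{\rm ind}(B_\delta)\le V_{\rm dep}\le V$. For part 3, let $\delta_0\le\delta$. Apply Theorem 1 to $B_{\delta_0}$ with $a=(1-\delta)/(1-\delta_0)$ and $b=(1+\delta)/(1+\delta_0)$, so that $a/b=\kappa(\delta_0)/\kappa(\delta)$. □

Since routing is allowed, part 1 also shows that an optimal routing policy cannot suffer a collapse of throughput under a small relative change in the rates.

**Corollary 1** *Suppose that the true rates are constant, and let $0<\varepsilon,\gamma<1$. Estimate each of the $L+M$ rates by the reciprocal of the mean of $N$ independent interarrival or holding times, where*

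$$N\ge64\,\varepsilon^{-2}\ln\big(2(L+M)/\gamma\big).$$

*With probability at least $1-\gamma$, every stationary policy that is optimal for the estimates earns at least $1-\varepsilon$ times the true optimum.*

**Proof:** The ratio of a true rate to its estimate is the mean of $N$ unit exponential variables. By the Chernoff bound, it lies outside $[1-\delta,1+\delta]$ with probability at most $2e^{-N\delta^2/4}$. Take $\delta=\varepsilon/4$ and a union bound. Part 2 of Theorem 2 applies with the estimates as nominal rates, and $\kappa^{-2}\ge1-4\delta$. □

### 4.2 Policy Iteration Approach

By Section 3, a policy with a high nominal reward need not be safe. The following algorithm repairs such a policy without solving the MDP. It inserts one sweep between policy evaluation and policy improvement.

**Algorithm:** Robust improvement of a stationary policy $h$ for a box $B$.

1. Find a constant $g$ and a function $\nu$ such that, in every state $n$,
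$$g=r(n)+\min_{\text{rates in }B}(\text{drift of }\nu\text{ under }h).$$
2. Compute $w$ from (4), and put $u=\nu-w$.
3. In decreasing order of $\sum_in_i$, compute
$$u^\sharp(n)=\max\big(\{u(n)\}\cup\{u^\sharp(n+e_j):n+e_j\in S\}\big).$$
4. Return a pure policy $h^\sharp$ that is greedy for $\nu^\sharp=w+u^\sharp$.

Step 1 is the sensitivity problem of [1, Section 4], and it is one linear system when $B$ is a point. The argument of Proposition 1, with the policy held fixed, shows that a solution exists and that $g$ is the worst-case reward of $h$. Steps 2 and 3 take $O(M|S|)$ operations.

By coordinate convexity, $u^\sharp(n)=\max\{u(m):m\in S,\ m\ge n\}$. Thus Step 3 lets the controller pretend that extra calls are present, as in the usual coupling arguments with fictitious calls.

**Proposition 5** *For any function $\nu$, the function $\nu^\sharp$ is regular, and $\min_nH\nu^\sharp(n)\ge\min_nH\nu(n)$.*

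**Proof:** The function $u^\sharp$ is nonincreasing, so $\nu^\sharp$ is regular. Fix $n$, and choose $m\ge n$ with $u^\sharp(n)=u(m)$. We apply Proposition 3 with $\nu'=\nu^\sharp$.

If $m+e_j\in S$, then $u^\sharp(n+e_j)\ge u(m+e_j)$, which gives (i). If $n_i\ge1$, then $u^\sharp(n-e_i)\ge u(m-e_i)$, which gives (ii). If $m_i>n_i$, then $m-e_i\ge n$, so the choice of $m$ gives $c_i(m-e_i)=u(m-e_i)-u(m)\le0$. Therefore $H\nu^\sharp(n)\ge H\nu(m)$. □

**Theorem 3** *In a loss network satisfying (1), let $h$ be any stationary policy, and let $g$ be its worst-case reward for independent rates in $B$. Then $h^\sharp$ earns at least $(a/b)g$ in every environment that is $(a,b)$-close to $B$.*

*In particular, take $B=B_0$, so that $g$ is the nominal reward of $h$. Then $h^\sharp$ earns at least $g$ at the nominal rates, and at least $g/\kappa(\delta)$ in every environment in $B_\delta$, for all $\delta<1$ simultaneously.*

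**Proof:** In each state, greedy decisions give at least as large a worst-case drift as the decisions of $h$. Hence the function from Step 1 satisfies $H\nu\ge g$. Apply Propositions 5 and 2. □

The same proof applies to any approximate relative value function $\nu$, with $g=\min_nH\nu(n)$.

## 5 Max-min Optimal Policy: Dependent versus Independent Transition Rates

Fix $0<\delta<1$, and write $V_{\rm ind}=V_{\rm ind}(B_\delta)$. The *pessimistic corner* of $B_\delta$ is the point $(\underline\lambda,\overline\mu)$. Let $W$ be the optimal reward there. Computing $W$ requires only an ordinary MDP.

**Proposition 6** *We have $W/\kappa\le V_{\rm ind}\le V_{\rm dep}\le W$. With a common holding factor, $V_{\rm dep}=W$, and every stationary policy that is optimal at the pessimistic corner attains this value.*

**Proof:** The corner is an allowed parameter value, so $V_{\rm dep}\le W$. Let $h$ be optimal at the corner. Every environment in $B_\delta$ is $(1/\kappa,1)$-close to the corner, so $h$ guarantees $W/\kappa$ by Theorem 1.

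Now let the rates be $(\lambda,\theta\mu^0)$. Multiplying all rates by $(1+\delta)/\theta\ge1$ does not change the stationary distribution of $h$. The new rates are $(1,1)$-close to the corner, so $h$ earns at least $W$. □

With a common holding factor, the dependent problem thus needs no special algorithm. The independent model can give a smaller value because it may delay the departure of a call that has become an obstacle. We now determine when this happens.

For a nonempty coordinate-convex set $\Omega\subseteq S$, the *coordinate-convex policy* $h_\Omega$ admits a call exactly when the resulting state lies in $\Omega$. These are the classical product-form policies [13].

**Proposition 7** *Suppose that there is no routing. Then $V_{\rm ind}=W$ if and only if some coordinate-convex policy is optimal at the pessimistic corner.*

**Proof:** Let $\nu$ solve the optimality equation for the one-point box at the corner.

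Suppose that $h_\Omega$ is optimal there. It reaches all of $\Omega$, so it is greedy on $\Omega$ by Proposition 1. Hence $\Delta_i\nu(n)\ge0$ whenever $n+e_i\in\Omega$. Raising arrival rates or lowering departure rates can then only increase the drift of $\nu$. Thus $h_\Omega$ earns at least $W$ throughout $B_\delta$.

Conversely, suppose that $V_{\rm ind}=W$, and let $h$ be max-min optimal. Its reachable set $\Omega$ is coordinate convex. The policy $h$ is optimal at the corner, so it is greedy on $\Omega$, and $r+\text{drift}=W$ there at the corner rates.

If $\Delta_i\nu(n)<0$ for some $n+e_i\in\Omega$, lower the class-$i$ departure rate to $\underline\mu_i$ in the state $n+e_i$ only. The drift strictly decreases in a recurrent state, so $h$ earns less than $W$, a contradiction. Thus $\Delta_i\nu\ge0$ on all admissions within $\Omega$. On admissions leaving $\Omega$ we have $\Delta_i\nu\le0$, because the greedy policy $h$ blocks them. So $h_\Omega$ is greedy on $\Omega$ and earns $W$. □

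On a single link, the loss stays bounded even as $\delta\to1$. The proof combines a linear value function, as in [14], with the usual separation of small and large knapsack items [15].

**Proposition 8** *On a single link with $r(n)=\sum_ir_in_i$, we have $V_{\rm ind}\ge W/4$.*

**Proof:** Put $\rho_i=\underline\lambda_i/\overline\mu_i$. Let $I_1$ contain the classes with $d_i\le C/2$, and give them weights $s_i=2d_i/C$. Let $I_2$ contain the other classes, with $s_i=1$. Every state satisfies $\sum_is_in_i\le2$.

For $\ell=1,2$, let $\tau_\ell\ge0$ solve $\tau_\ell=\sum_{i\in I_\ell}\rho_i(r_i-\tau_\ell s_i)_+$, and put $\tau=\max(\tau_1,\tau_2)$. At the corner, flow balance shows that the mean number of class-$i$ calls is at most $\rho_i$. Hence

$$W\le2\tau+\sum_i\rho_i(r_i-\tau s_i)_+\le2\tau+\tau_1+\tau_2\le4\tau.$$

Choose $\ell$ with $\tau_\ell=\tau$, and let $I=\{i\in I_\ell:r_i\ge\tau s_i\}$. Admit only the classes in $I$, whenever they fit. For $\nu(n)=\sum_{i\in I}n_i(r_i-\tau s_i)/\overline\mu_i$, every environment in $B_\delta$ gives

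$$r+\text{drift}\ge\tau\sum_{i\in I}s_in_i+\sum_{i\in I:\ n+e_i\in S}\rho_i(r_i-\tau s_i).$$

If every class in $I$ fits, the last sum equals $\tau$. Otherwise $\sum_{i\in I}s_in_i\ge1$. In both cases the right side is at least $\tau$. □

For general networks, no such constant exists.

**Theorem 4** *For each $0<\delta<1$, the supremum of $V_{\rm dep}/V_{\rm ind}$ over loss networks satisfying (1) with $V>0$ and a common holding factor is $\kappa$. It is approached without routing, with equal nominal departure rates, and with the number of calls in progress as the reward.*

**Proof:** The upper bound is Proposition 6. For the lower bound, take a rooted tree of depth $K$ in which each internal node has $K^3$ children. The classes are the nodes other than the root. A state is feasible if it has at most one call per class and all its calls lie on one root-to-leaf path. Let $r(n)=|n|=\sum_in_i$. Choose the nominal rates so that, for every class,

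$$\underline\lambda=K^{-2},\qquad\overline\mu=1,\qquad\underline\mu=1/\kappa.$$

Write $\eta_q=1+1/2+\dots+1/q$, with $\eta_0=0$.

*Dependent rates.* At the corner, the children of a node generate calls at total rate $K$. Starting empty, admit the first call from a child of the root, then the first call from a child of that node, and so on down to a leaf. This takes mean time $1$. Then wait until the system is empty, which takes mean time at most $\eta_K$, and repeat. Each cycle earns $K$ on average. By Propositions 1 and 6,

$$V_{\rm dep}=W\ge\frac{K}{1+\eta_K}. \tag{8}$$

*Independent rates.* Put $G=\lceil K/(\ln K)^2\rceil$. Use the arrival rate $K^{-2}$ throughout. In each state, let the $G$ deepest calls (all calls, if there are fewer) depart at rate $1/\kappa$, and the others at rate $1$.

Let $q_\ell(n)$ be the number of calls at depth greater than $\ell$. Call a depth $\ell\in\{1,\dots,K\}$ *vacant* if it holds no call. Define

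$$\Psi(n)=\sum_{\ell\text{ vacant}}\phi\big(q_\ell(n)\big),\qquad\phi(q)=\Big(1-\frac{\eta_q}{\eta_G}\Big)_+.$$

No admission raises $\Psi$. An admission deeper than every call in progress lowers $\Psi$ by at least $\phi(0)=1$. Any other admitted call is an ancestor of the deepest call, and such calls arrive at total rate at most $1/K$.

A departure raises $\Psi$ in two ways. First, it creates a vacant depth. This adds at most $1$, and it adds nothing unless the call is among the $G$ deepest. The contribution to the drift is at most $G$.

Second, it lowers $q_\ell$ at shallower vacant depths. This matters only if $q=q_\ell$ lies between $1$ and $G$. In that case the $q$ deeper calls are all slow. They depart at total rate $q/\kappa$, and each departure raises $\phi(q_\ell)$ by $1/(q\eta_G)$. Summing over $\ell$, the contribution to the drift is at most $K/(\kappa\eta_G)$.

Under any stationary policy, the mean drift of $\Psi$ is zero. The long-run admission rate is therefore at most $1/K+G+K/(\kappa\eta_G)$. It equals the long-run departure rate, which is at least $E|n|-G$. Since $\eta_G\sim\ln K$, we obtain

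$$V_{\rm ind}\le2G+\frac1K+\frac{K}{\kappa\eta_G}=(1+o(1))\frac{K}{\kappa\ln K}. \tag{9}$$

Compare (8) with (9) and let $K\to\infty$. □

## 6 Extremal Examples

In this section, we show that the constants in parts 1 and 2 of Theorem 2 cannot be improved, and that monotonicity of the reward alone is not enough. We fix $0<\delta<1$ and take all nominal departure rates equal to $1$.

**Both bounds in part 1.** With one class and one circuit, admitting every call is optimal and earns $\rho/(1+\rho)$, where $\rho=\lambda/\mu$. Within $B_\delta$, the load ranges from $\rho/\kappa$ to $\kappa\rho$. Both bounds are approached as $\rho\to0$.

**The median policy against the max-min policy.** Let two classes share one circuit, with $\lambda_1=1/\varepsilon$, $r_1=1$, $\lambda_2=\varepsilon$, and $r_2=(1+\varepsilon)^2/\varepsilon$. Admitting them with probabilities $x$ and $y$ earns

$$\frac{x/\varepsilon+y(1+\varepsilon)^2}{1+x/\varepsilon+y\varepsilon}\le1+\varepsilon,$$

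with equality only for $x=0$ and $y=1$. At the pessimistic corner, this optimal policy earns $(1+\varepsilon)^2/(\kappa+\varepsilon)$. Admitting only class 1 guarantees $1/(1+\varepsilon\kappa)$. The ratio tends to $\kappa$ as $\varepsilon\to0$, for both independent and dependent rates.

**The median policy against an informed controller.** Take the link of Section 3, now with $\lambda_1=K$ and $\lambda_2=(K+2)/(C-K-2)$. Admitting only class 2 earns $K+2$, and no stationary policy has a larger mean throughput given $n_1=0$.

Under any stationary policy, the stationary distribution satisfies $n\,\pi(n,0)\le K\pi(n-1,0)$. The mean throughput given $n_1\ge1$ is therefore at most $K+1$. It follows that an optimal policy admits only class 2.

Now multiply the class-1 load by $\kappa$ and divide the class-2 load by $\kappa$, as $B_\delta$ allows. As $K\to\infty$, the median policy earns $(1+o(1))K/\kappa$, while admitting only class 1 earns $(1-o(1))\kappa K$. The ratio tends to $\kappa^2$.

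**Increasing returns.** Take one class and $C\ge2$ circuits, with reward $1$ when all circuits are busy and $0$ otherwise. This reward is nondecreasing but violates (1). Admitting every call is optimal and earns $(1+o(1))\rho^C/C!$ as $\rho\to0$. At the pessimistic corner, the reward falls by a factor approaching $\kappa^C=\kappa^{|S|-1}$.

## 7 Conclusions

In a loss network with nondecreasing rewards and diminishing returns, optimizing the admission policy also makes it robust. An optimal stationary policy loses at most the factor $\kappa$ that a single lightly loaded circuit already loses. Max-min control can therefore improve on the median policy by at most $\kappa$. Other stationary policies can be fragile, but one modified improvement step secures $1/\kappa$ of their nominal reward. The largest price of treating dependent rates as independent is also $\kappa$, and it is at most $\min(\kappa,4)$ on a single link with linear rewards.

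Our proofs require that an admitted call keep its class until it departs, so they do not cover handoffs or waiting. The algorithm works on the explicit state space. The best constant for a single link remains open.

## References

[1] S. Kalyanasundaram, E. K. P. Chong, and N. B. Shroff, "Markov decision processes with uncertain transition rates: Sensitivity and max–min control," *Asian Journal of Control*, vol. 6, 2004.

[2] C. A. O'Cinneide, "Entrywise perturbation theory and error analysis for Markov chains," *Numerische Mathematik*, vol. 65, pp. 109–120, 1993.

[3] E. Thiede, B. Van Koten, and J. Weare, "Sharp entrywise perturbation bounds for Markov chains," arXiv:1410.1431, 2014.

[4] S. Olesker-Taylor, "Metastability in loss networks with dynamic alternative routing," arXiv:2008.08691, 2020.

[5] N. M. van Dijk and M. L. Puterman, "Perturbation theory for Markov reward processes with applications to queueing systems," *Advances in Applied Probability*, vol. 20, pp. 79–98, 1988.

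[6] I. Ch. Paschalidis and J. N. Tsitsiklis, "Congestion-dependent pricing of network services," *IEEE/ACM Transactions on Networking*, vol. 8, pp. 171–184, 2000.

[7] E. L. Örmeci, A. Burnetas, and J. van der Wal, "Admission policies for a two class loss system," *Stochastic Models*, vol. 17, 2001.

[8] Z. Turgay, F. Karaesmen, and E. L. Örmeci, "Structural properties of a class of robust inventory and queueing control problems," *Naval Research Logistics*, vol. 65, 2018.

[9] S. Wang and N. Si, "Non-rectangular average-reward robust MDPs: Optimal policies and their transient values," arXiv:2603.00945, 2026.

[10] S. Zachary and I. Ziedins, "Loss networks," arXiv:0903.0640, 2009.

[11] B. Moretta and I. Ziedins, "Admission controls for Erlang's loss system with service times distributed as a finite sum of exponential random variables," *Journal of Applied Mathematics and Decision Sciences*, vol. 2, pp. 119–132, 1998.

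[12] L. Weber, A. Bušić, and J. Zhu, "Reinforcement learning and regret bounds for admission control," in *Proceedings of the International Conference on Machine Learning*, 2024.

[13] K. W. Ross and D. H. K. Tsang, "The stochastic knapsack problem," *IEEE Transactions on Communications*, vol. 37, pp. 740–747, 1989.

[14] P. Rusmevichientong, M. Sumida, and H. Topaloglu, "Dynamic assortment optimization for reusable products with random usage durations," *Management Science*, vol. 66, 2020.

[15] P. Dütting, M. Feldman, T. Kesselheim, and B. Lucier, "Prophet inequalities made easy: Stochastic optimization by pricing nonstochastic inputs," *SIAM Journal on Computing*, vol. 49, 2020.
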